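# Multivariate Locally Weighted Least Squares Regression in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruppert and Wand derived the conditional bias and variance of the multivariate local linear estimator for a fixed number $d$ of predictors. We obtain leading terms that remain valid when $d$ grows with the sample size. The kernel is assumed to be log-concave. On the smoothing window, the design density must be within a constant factor of a log-concave function, and the conditional variance must vary by at most a constant factor. An effective sample size must diverge and exceed $d+1$ by a fixed proportion. The classical theory then needs two changes: the kernel $K$ is replaced by $\tau K/(1+\tau K)$, where $\tau$ solves a scalar equation, and the variance is corrected for degrees of freedom. For symmetric, compactly supported kernels and locally flat designs, we find a necessary and sufficient condition for the classical variance formula when its effective sample size is of larger order than $d$. For the truncated Gaussian kernel and such designs we identify three regimes. In one of them the variance is of order $1/d$, although the classical formula diverges exponentially.

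*AMS subject classifications.* Primary 62G08; secondary 62G20, 60B20.

*Key words and phrases.* Bandwidth matrix, effective sample size, high dimension, kernel estimator, leverage, local linear fitting, log-concavity, weighted least squares.

## 1. Introduction

Local linear fitting is among the most widely used methods of nonparametric regression [Stone (1977), Cleveland and Devlin (1988)]. Its leading bias and variance terms were found by Fan (1992) for one predictor and by Ruppert and Wand (1994) for several. These terms are limits taken with the number of predictors held fixed. In this paper we determine what they become when that number is allowed to grow.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$. Write $m(x)=E(Y\mid X=x)$ and $v(x)=\operatorname{Var}(Y\mid X=x)$. Given a kernel $K$ and a positive definite matrix $H$, put $U_i=H^{-1/2}(X_i-x)$. The local linear estimator $\hat m(x;H)$ is the value of $\alpha$ at the minimum of

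$$\sum_{i=1}^n(Y_i-\alpha-\beta^TU_i)^2K(U_i).\tag{1.1}$$

Let $\mathbb X=(X_1,\dots,X_n)$, $\mu_2(K)=\int u_1^2K$, $R(K)=\int K^2$ and $\lambda=n|H|^{1/2}f(x)$, and let $\mathcal H_m$ be the Hessian of $m$. Theorem 2.1 of Ruppert and Wand (1994) states that, at an interior point,

$$E\{\hat m(x;H)-m(x)\mid\mathbb X\}=\tfrac12\mu_2(K)\operatorname{tr}\{H\mathcal H_m(x)\}+o_P\{\mu_2(K)\operatorname{tr}H\},\tag{1.2}$$

$$\operatorname{Var}\{\hat m(x;H)\mid\mathbb X\}=\frac{v(x)}{N_0}\{1+o_P(1)\},\qquad N_0=\frac{\lambda}{R(K)}.\tag{1.3}$$

There $d$ and $K$ are fixed, $f$ is continuously differentiable, and $H\to0$ with bounded condition number.

The theory has since been extended to dependent data [Masry (1996)] and to designs on manifolds [Bickel and Li (2007)]. Lafferty and Wasserman (2008) use expansions of the classical form with $d=O(\log n/\log\log n)$. When $\log n$ is proportional to $d$, Biroli and Mézard (2024) find three regimes for kernel density estimators, and Zavatone-Veth and Pehlevan (2024) analyze the Nadaraya–Watson estimator as a random energy model. Those estimators involve only scalar sums of the kind studied by Ben Arous, Bogachev and Molchanov (2005). Problem (1.1) also requires inverting a large random matrix, which changes the answer.

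Our methods are closest to those of random matrix theory. Pajor and Pastur (2009) and Péché (2026) study the spectra of weighted sample covariance matrices. El Karoui and Purdom (2018) treat least squares with random weights that are independent of the predictors, with $d$ proportional to $n$. Equation (2.1) and the factor $1/(1-\kappa)$ below have counterparts in their work, and we use the leave-one-out method as in El Karoui, Bean, Bickel, Lim and Yu (2013). In (1.1), however, the weights are functions of all the predictors and may range over exponentially many orders of magnitude. The variance may also be exponentially small, so a relative error is needed. We know of no earlier result giving the leading terms for (1.1) across these regimes.

Section 2 contains the main theorem. It is proved for log-concave kernels and for designs that are locally comparable to log-concave ones, provided an effective sample size diverges and exceeds $d+1$ by a fixed proportion. It covers interior and boundary points, and it assumes neither $H\to0$ nor continuity of $f$. Section 3 specializes it to symmetric kernels and locally flat designs. In that setting, Section 4 determines when (1.3) is correct if $N_0/d\to\infty$, and treats the Gaussian kernel. Unlike Ruppert and Wand, we do not allow signed or other non-log-concave kernels.

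The theme of the paper is that an observation influences the fit through its leverage rather than its kernel weight. In fixed dimension the two are asymptotically proportional. In growing dimension they need not be, because leverage cannot exceed 1.

## 2. Conditional mean squared error properties

All of $d,x,H,K,f,m$ and $v$ may depend on $n$, and limits are taken as $n\to\infty$. Put $p=d+1$, let $\varphi$ be the density of $U_1$, and call $\mathcal E=\{x+H^{1/2}u:K(u)>0\}$ the *window*. If $K\ge0$ and $nP\{K(U_1)>0\}>p$, there is a unique $\tau>0$ such that

$$L(u)=\frac{\tau K(u)}{1+\tau K(u)}\quad\text{satisfies}\quad nE\,L(U_1)=p.\tag{2.1}$$

We call $L$ the *leverage kernel*; recall that the leverages in (1.1) add up to $p$. Write $L_i=L(U_i)$. Define a probability measure $\nu$, and two numbers, by

$$\nu(du)=\frac np L(u)\varphi(u)\,du,\qquad\kappa=\int L\,d\nu,\qquad N=\frac p\kappa=\frac{n(EL_1)^2}{EL_1^2}.$$

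Thus $N$ is the effective sample size of $L$. We make the following assumptions, in which $A$ is a constant not depending on $n$.

(A1) The kernel $K\ge0$ is log-concave. There is a log-concave function $\varphi_0$ with $\varphi_0\le\varphi\le A\varphi_0$ on $\{K>0\}$.

(A2) $0<\sup_{\mathcal E}v\le A\inf_{\mathcal E}v<\infty$.

(A3) Equation (2.1) has a solution, $N\to\infty$, and $\limsup p/N<1$.

Assumption (A1) admits the uniform, Epanechnikov, biweight, tricube and Gaussian kernels, in spherical or product form. It admits every log-concave $f$, and every $f$ that is bounded above and below by multiples of a constant on a convex support.

Let $\tilde u=(1,u^T)^T$ and $e_1=(1,0,\dots,0)^T$, and put

$$\Sigma=\int\tilde u\tilde u^Td\nu,\qquad g(u)=e_1^T\Sigma^{-1}\tilde u,\qquad D^2=\int g^2d\nu=e_1^T\Sigma^{-1}e_1.$$

Let $\tilde m(u)=m(x+H^{1/2}u)$, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the affine functions. Then $(\Pi\tilde m)(0)=\int g\tilde m\,d\nu$.

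**THEOREM 2.1.** *Assume (A1)–(A3). Then $\hat m(x;H)$ is well defined with probability tending to 1, and*

$$\operatorname{Var}\{\hat m(x;H)\mid\mathbb X\}=\frac{1+o_P(1)}{p^2}\sum_{i=1}^nL_i^2v(X_i)\{g(U_i)^2+\omega\},\qquad\omega=\frac{\int Lg^2d\nu}{1-\kappa}.\tag{2.2}$$

*If $N=o(p^2)$, the sum may be replaced by its expectation. If $\tilde m\in L^4(\nu)$, then*

$$E\{\hat m(x;H)\mid\mathbb X\}=\int g\tilde m\,d\nu+O_P\big(N^{-1/21}D\,\|\tilde m-\Pi\tilde m\|_{L^4(\nu)}\big).\tag{2.3}$$

REMARK 1. Without $\omega$, the expectation of the leading term in (2.2) is the usual sandwich variance, computed with $L$ in place of $K$. When $v$ is constant, $\omega$ multiplies that expectation by $1/(1-p/N)$. The sum cannot always be replaced by a nonrandom quantity; see Theorem 4.2(b). We have not tried to optimize the exponent in (2.3).

REMARK 2. Assumption (A3) can often be checked from $K$ alone, because

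$$N\ge N_K=n\{EK(U_1)\}^2/EK(U_1)^2.\tag{2.4}$$

To see this, normalize $K(U_1)$ and $L_1$ to have mean 1. Their difference changes sign at most once, from negative to positive, as $K(U_1)$ increases, and their sum is increasing. The product of difference and sum therefore has nonnegative mean. Also $nP\{K(U_1)>0\}\ge N_K$. So (A3) holds if $N_K\to\infty$ and $\limsup p/N_K<1$. In particular, $n$ may be as small as a constant multiple of $d$.

REMARK 3. Let $X$ be uniform on $[0,1]^d$, let $K$ be uniform on $[-1,1]^d$, let $v$ be constant, and let $H=h^2I$ with $h<1/2$. Suppose that $j$ coordinates of $x$ equal $0$ and the others equal $1/2$. Then $N$ is the expected number of points in the window, and $D^2=1+3j$. Under (A3), formula (2.2) and Chebyshev's inequality give the variance $v(1+3j)/(N-p)$. The case $d=j=1$ is the factor 4 in Remark 4 of Ruppert and Wand (1994).

We now prepare for the proof. Positive constants $c$ and $C$ depend only on $A$, on $\limsup\kappa$ and on their subscripts, and inequalities are asserted for large $n$. Put

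$$z(u)=\Sigma^{-1/2}\tilde u,\qquad y=z/\sqrt p,\qquad y_i=y(U_i),\qquad a=\Sigma^{-1/2}e_1/D,\qquad w_i=\tau K(U_i).$$

Then $|a|=1$, $g=D\,a^Tz$ and $nE(L_1y_1y_1^T)=I$. Further, let

$$S=\sum_iw_iy_iy_i^T,\qquad T=nE(L_1^2y_1y_1^T)=\int Lzz^Td\nu,\qquad t_0=a^TTa,$$

$$Q_0=\sum_iL_i^2(y_i^Ta)^2,\qquad\ell=\log(e/\kappa).$$

A subscript on $S$ lists observations that have been deleted.

Call a probability measure *regular* if its density is within a factor $C$ of a log-concave probability density. The function $L$ is log-concave, since $-\log L$ is an increasing convex function of $-\log K$. Hence $\nu$ and $\nu^*=L\nu/\kappa$ are regular. We need three lemmas, which are proved after the theorem.

**LEMMA 2.1.** *Let $P_1$ and $P_2$ be regular, and let $h\ne0$ be affine, with $L^2(P_1)$ norm $\|h\|_{P_1}$.*

(i) *For $t>0$, $P_1(|h|\le t\|h\|_{P_1})\le Ct$ and $P_1(|h|>t\|h\|_{P_1})\le Ce^{-ct}$.*

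(ii) *If $P_2\le MP_1$, then $\|h\|_{P_2}\le C\log(eM)\|h\|_{P_1}$.*

(iii) *For symmetric $B$ and $j\ge1$, $\|y^TBy-p^{-1}\operatorname{tr}B\|_{L^j(\nu)}\le C_jp^{-1/6}\|B\|$.*

**LEMMA 2.2.** *Fix $J\ge2$. Choose $s$ so that $\zeta=\min(1,L^2/s)$ satisfies $nE\zeta(U_1)=J$, and let $\nu_J$ have density proportional to $\zeta\varphi$. Let $B_i\ge0$ be random variables with $E(B_i\mid U_i)\le L_i^2\Phi(U_i)$ for a nonrandom function $\Phi$.*

(i) *For affine $h\neq0$, with probability at least $1-C/J$,*

$$\sum_iB_i\le J^6\,\frac{\int\Phi\,d\nu_J}{\int h^2d\nu_J}\sum_iL_i^2h(U_i)^2.$$

(ii) *If $\kappa\to0$ and $\Phi=y^T\Xi y$ with $\Xi$ nonnegative definite, then $\sum_iB_i=O_P\{\ell^4\operatorname{tr}(T\Xi)/t_0\}\,Q_0$.*

**LEMMA 2.3.** *Let $\Lambda$ be the least of the eigenvalues of the matrices $S$, $S_i$ and $S_{ij}$. There is $c>0$ such that $P(\Lambda<c)$ tends to zero faster than every power of $1/N$.*

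**PROOF OF THEOREM 2.1.** By Lemma 2.3, $S$ is invertible with probability tending to 1. Then

$$\hat m(x;H)=Dp^{-1/2}\sum_ik_iY_i,\qquad k_i=w_iy_i^TS^{-1}a.$$

Rescale so that $v_i=v(X_i)\in[1,A]$ on the window. Put $r=\tilde m-\Pi\tilde m$ and $r_i=r(U_i)$. For (2.3) we may assume $\|r\|_{L^4(\nu)}=1$. The estimator reproduces affine functions, so (2.2) and (2.3) are equivalent to

$$\sum_ik_i^2v_i=\{1+o_P(1)\}\sum_iL_i^2v_i\Big\{(y_i^Ta)^2+\frac{t_0}{p(1-\kappa)}\Big\},\tag{2.5}$$

$$p^{-1/2}\sum_ik_ir_i=O_P(N^{-1/21}).\tag{2.6}$$

We first record some consequences of Lemma 2.1. By part (iii), $|y|$ has bounded moments of all orders under $\nu$. Moreover,

$$\|T\|\le\min(1,C\kappa\ell^2),\qquad t_0\ge c\kappa^3,\tag{2.7}$$

$$nE\{L_1^2(y_1^T\theta)^2(y_1^T\theta')^2\}\le C(\theta^TT\theta)(\theta'^TT\theta')/(\kappa p)\qquad(\theta,\theta'\in\mathbb R^p).\tag{2.8}$$

The bound on $\|T\|$ follows from $L\le1$ and from part (ii), since $\nu^*\le\nu/\kappa$. By part (i), $t_0\ge\eta^2(\kappa-C\eta)$ for all $\eta>0$, which gives the bound on $t_0$. Inequality (2.8) is the equivalence of fourth and second moments under $\nu^*$.

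By (2.8) and $L\le1$, the variance of the sum on the right of (2.5), divided by its squared mean, is at most $C/(\kappa p)=CN/p^2$. This proves the assertion about $N=o(p^2)$.

The constant function 1 equals $z^Ta_0$, where $a_0=\Sigma^{1/2}e_1$ and $a_0^TTa_0=\kappa$. If $\kappa\to0$, Lemma 2.2(ii) therefore gives $(t_0/p)\sum L_i^2=O_P(\kappa\ell^4)Q_0$. In that case the second term in braces in (2.5) is negligible.

By passing to subsequences, we may treat $N\ge p^3$ and $N<p^3$ separately. In the latter case we may suppose that $\kappa$ either tends to zero or is bounded away from zero.

*The case $N\ge p^3$.* Here $\kappa\le N^{-2/3}$ and $\kappa p\le\kappa^{1/2}$. Since $E\sum L_i^2=\kappa p\to0$, we have $\max L_i=o_P(1)$. Thus, with probability tending to 1, $0\le w_i-L_i\le2L_i^2$ for all $i$.

Put $\bar S=\sum L_iy_iy_i^T$ and $\Theta=\sum L_i^2|y_i|^2$. Then $E\Theta=\operatorname{tr}T\le C\kappa p\ell^2\to0$. By (2.7) and (2.8),

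$$E\|\bar S-I\|_{\rm HS}^2\le C\kappa p\ell^4\to0,\qquad E|(\bar S-I)a|^2\le C\ell^2t_0.$$

Also $\|S-\bar S\|\le2\Theta$ and $|(S-\bar S)a|\le2(\Theta Q_0)^{1/2}$, where $EQ_0=t_0$. Hence $\|S-I\|=o_P(1)$, and $\xi=S^{-1}a-a$ satisfies $|\xi|^2=O_P(\ell^2t_0)$. Lemma 2.2(ii) with $\Xi=I$ gives

$$\sum_iL_i^2(y_i^T\xi)^2\le|\xi|^2\Theta=O_P(\kappa p\ell^8)Q_0=o_P(Q_0).$$

Since $k_i=w_iy_i^T(a+\xi)$, this proves (2.5).

Next, $\sum L_ir_iy_i$ has mean zero. By Hölder's inequality, its mean squared length is at most $p\int Lr^2|y|^2d\nu\le Cp\kappa^{1/4}$, and $E\sum L_i^2|r_i||y_i|\le Cp\kappa^{1/2}$. The left side of (2.6) is therefore $O_P\{\kappa^{1/8}+(\kappa p)^{1/2}\}=O_P(N^{-1/12})$.

*The case $N<p^3$.* Now $p\to\infty$, $N\ge p$ and $t_0\ge cp^{-6}$. Put $\varepsilon=p^{-10}$ and $\delta=p^{-1/7}$. Call a quantity *negligible* if it tends to zero faster than every power of $1/p$.

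Let $G=(S+\varepsilon I)^{-1}$ and $b=Ga$, and define $G_i,G_{ij},b_i,b_{ij}$ by deleting observations. By Lemma 2.3, the norms of these matrices have bounded moments of all orders. Put

$$q_i=y_i^TG_iy_i,\qquad\alpha_i=\frac{w_i}{1+w_iq_i}=\frac{L_i}{1+L_i(q_i-1)}.$$

The Sherman–Morrison formula gives

$$G_i-G=\alpha_iG_iy_iy_i^TG_i,\qquad w_iGy_i=\alpha_iG_iy_i.\tag{2.9}$$

Since $\alpha_iq_i\le L_i(1+q_i)$, the first of these matrices has rank at most one and norm at most $L_i(1+q_i)\|G_i\|$.

Define a probability $\tilde P$ by $\tilde EF=(n/p)E(L_1F)$. Under $\tilde P$ the observations are still independent, $U_1$ has law $\nu$, and the other laws are unchanged.

*Step 1: the quadratic forms $q_i$.* Deleting observation $i\ne1$ changes $\operatorname{tr}G_1$ by at most $L_i(1+|y_i|^2)(1+\|G_{1i}\|)^2$. The last factor is independent of $U_i$, and $nE\{L_i(1+|y_i|^2)\}^j\le C_jp$ for $j\ge1$. Apply the martingale form of Rosenthal's inequality [Burkholder (1973)] to the Doob martingale of $\operatorname{tr}G_1$. It gives $\|\operatorname{tr}G_1-E\operatorname{tr}G_1\|_{L^j}\le C_j\sqrt p$.

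Put $\gamma=p^{-1}E\operatorname{tr}G_1$. Lemma 2.1(iii) now gives $\|q_1-\gamma\|_{L^j(\tilde P)}\le C_jp^{-1/6}$ for every $j$. So $\tilde P(|q_1-\gamma|>\delta)$ is negligible.

Taking expectations in $p-\varepsilon\operatorname{tr}G=\operatorname{tr}(SG)=\sum\alpha_iq_i$ yields

$$\tilde E\frac{q_1}{1+L_1(q_1-1)}=1+O(\varepsilon).$$

Let $\psi(t)=\int t\{1+L(t-1)\}^{-1}d\nu$. The integrand is increasing in $t$ and at most $1+t$. Therefore

$$\psi\{(\gamma-\delta)_+\}-O(\varepsilon)\le1\le\psi(\gamma+\delta)+O(\varepsilon).$$

Since $\psi(1)=1$ and $\psi'\ge(1-\kappa)/4$ on $(0,2]$, we obtain $|\gamma-1|\le2\delta$. Thus $\tilde P(|q_1-1|>3\delta)$ is negligible.

Let $\Omega$ be the event that $\Lambda\ge c$ and $\max_iL_i|q_i-1|\le3\delta$. The second requirement fails with probability at most

$$(p/3\delta)\,\tilde E\big[|q_1-1|\,1\{|q_1-1|>3\delta\}\big],$$

so $P(\Omega^c)$ is negligible. By symmetry, $\tilde P(\Omega^c)=p^{-1}E(1_{\Omega^c}\sum L_i)\le\{2P(\Omega^c)\}^{1/2}$, which is negligible too.

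On $\Omega$ we have, uniformly in $i$,

$$|\alpha_i-L_i|\le2L_i^2|q_i-1|\le6\delta L_i,\qquad k_i=L_i\{1+O(\delta)\}\{y_i^Tb_i+O(\varepsilon|y_i|)\}.\tag{2.10}$$

For the second relation, use (2.9) with $\varepsilon=0$ and note that $G_i\le S_i^{-1}\le(1+C\varepsilon)G_i$ on $\Omega$.

*Step 2: the mean and covariance of $b_1$.* Put $t=E(b_1^TTb_1)$, and let $\theta$ be a unit vector. By (2.9),

$$\theta^T(b_1-b)=\alpha_1(y_1^TG_1\theta)(y_1^Tb_1).$$

On $\Omega$ use $\alpha_1\le2L_1$ and $\|G_1\|\le C$. Off $\Omega$ use the norm bound following (2.9). Conditioning on $G_1$ and applying (2.8) and (2.7), we get

$$nE\{\theta^T(b-b_1)\}^2\le C\ell^2t/p+O(\varepsilon^2).$$

The Efron–Stein inequality bounds $\operatorname{Var}(\theta^Tb)$ by the left side. Hence

$$\|\operatorname{Cov}(b_1)\|\le C\ell^2t/p+O(\varepsilon^2).\tag{2.11}$$

By (2.9), $a-\varepsilon b=Sb=\sum\alpha_iy_i(y_i^Tb_i)$. Take expectations on $\Omega$, and compare with the identity $Eb_1=nE\{L_1y_1(y_1^Tb_1)\}$. By (2.10), Step 1 and the Cauchy–Schwarz inequality,

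$$|\theta^T(Eb_1-a)|\le6\delta\,nE\{L_1^2|y_1^T\theta||y_1^Tb_1|\}+O(\varepsilon)\le6\delta t^{1/2}+O(\varepsilon).\tag{2.12}$$

Write $\xi_i=b_i-a$ and $\Xi=E(\xi_1\xi_1^T)$.

*Step 3: proof of (2.5) when $\kappa\to0$.* By (2.7), (2.11) and (2.12),

$$\operatorname{tr}(T\Xi)\le C\kappa\ell^2(\ell^2t+p\varepsilon^2).$$

Also $t\le2t_0+2\operatorname{tr}(T\Xi)$ and $p\varepsilon^2=o(t_0)$. It follows that $t=O(t_0)$ and $\operatorname{tr}\{T(\Xi+\varepsilon^2I)\}=O(\kappa\ell^4t_0)$. Since $\xi_i$ is independent of $U_i$, Lemma 2.2(ii) gives

$$\sum_iL_i^2\{(y_i^T\xi_i)^2+\varepsilon^2|y_i|^2\}=O_P(\kappa\ell^8)Q_0=o_P(Q_0).$$

Together with (2.10), this proves (2.5).

*Step 4: a variance inequality, and proof of (2.6).* For a function $F(u,\theta)$ put $\bar F(\theta)=EF(U_1,\theta)$. Then

$$E\Big[\sum_i\{F(U_i,b_i)-\bar F(b_i)\}\Big]^2\le nEF(U_1,b_1)^2+n^2E\{F(U_1,b_1)-F(U_1,b_{12})\}^2.\tag{2.13}$$

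Indeed, let $Z_i$ be the $i$th summand, and obtain $Z_1'$ and $Z_2'$ from $Z_1$ and $Z_2$ by substituting $b_{12}$ for $b_1$ and $b_2$. The variable $Z_1'$ does not involve $U_2$, while $Z_2$ and $Z_2'$ have mean zero given all observations other than $U_2$. The same holds with the indices reversed. So $EZ_1Z_2=E(Z_1-Z_1')(Z_2-Z_2')$, and (2.13) follows.

Since $G_{12}\ge G_2$, formula (2.9) gives $|b_1-b_{12}|\le CL_2|y_2||y_2^Tb_{12}|$ on $\Omega$. Treating $\Omega^c$ as in Step 2, we obtain

$$nE\{(1+|b_1|+|b_{12}|)^2|b_1-b_{12}|^2\}\le C,\qquad\text{and likewise}\qquad nE|b-b_1|^2\le C.\tag{2.14}$$

Take $F(u,\theta)=p^{-1/2}L(u)r(u)y(u)^T\theta$. Then $\bar F=0$ and $nEF(U_1,\theta)^2\le C|\theta|^2/p$. By (2.13) and (2.14), $\sum F(U_i,b_i)=O_P(p^{-1/2})$. By (2.10), on $\Omega$ this sum differs from the left side of (2.6) by at most

$$Cp^{-1/2}\sum_iL_i|r_i|(\delta|y_i^Tb_i|+\varepsilon|y_i|),$$

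whose mean is $O(\delta)$. Since $\delta\le N^{-1/21}$, (2.6) follows.

*Step 5: proof of (2.5) when $\kappa$ is bounded away from zero.* Now (2.11) and (2.12) give $\|\operatorname{Cov}(\xi_1)\|=O(1/p)$ and $|E\xi_1|=O(\delta)$. For a uniformly bounded function $\chi$, put $T_\chi=\int\chi zz^Td\nu$ and $\kappa_\chi=\int\chi\,d\nu$.

Apply (2.13) with $F=L\chi(y^T\theta)^2$, for which $n\bar F(\theta)=\theta^TT_\chi\theta$. By (2.14), the right side of (2.13) is $O(1/p)$, and $E|b_i-b_1|^2=O(1/n)$. Hence

$$\sum_iL_i\chi(U_i)(y_i^Tb_i)^2=b_1^TT_\chi b_1+o_P(1).$$

Let $M=T_\chi-\kappa_\chi I$. By Lemma 2.1(iii),

$$\operatorname{tr}(MB)=\int\chi\,(z^TBz-\operatorname{tr}B)\,d\nu=O(p^{5/6})$$

uniformly over symmetric $B$ with $\|B\|\le1$. So $M$ has trace norm $O(p^{5/6})$, and $E|\xi_1^TM\xi_1|=O(p^{-1/6}+\delta^2)$. Also $a^TT_\chi\xi_1=o_P(1)$. Therefore

$$\sum_iL_i\chi(U_i)(y_i^Tb_i)^2=a^TT_\chi a+\kappa_\chi|\xi_1|^2+o_P(1).\tag{2.15}$$

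To evaluate $|\xi_1|^2$, we compute $b^TSb$ in two ways. First, $b^TSb=a^Tb-\varepsilon|b|^2=1+o_P(1)$. Second, by (2.9), (2.10) and $L_i^2=w_iL_i(1-L_i)$, on $\Omega$ we have

$$b^TSb=\{1+O(\delta)\}\sum_iL_i(1-L_i)(y_i^Tb_i)^2.$$

With $\chi=1-L$, (2.15) shows that this equals $1-t_0+(1-\kappa)|\xi_1|^2+o_P(1)$. Thus

$$|\xi_1|^2=t_0/(1-\kappa)+o_P(1).$$

Finally take $\chi(u)=L(u)v(x+H^{1/2}u)$. By (2.10) and (2.15),

$$\sum_ik_i^2v_i=a^TT_\chi a+\kappa_\chi t_0/(1-\kappa)+o_P(1).$$

The nonrandom term is the expectation of the sum on the right of (2.5), and it is bounded away from zero by (2.7). As $N=O(p)$, that sum is asymptotic to its expectation. This proves (2.5). $\square$

**PROOF OF LEMMA 2.1.** One-dimensional marginals of a log-concave law are log-concave. A log-concave density on the line with mean $\mu$ and variance $\sigma^2$ is at most $C\sigma^{-1}e^{-c|t-\mu|/\sigma}$ at $t$; see Brazitikos, Giannopoulos, Valettas and Vritsiou (2014). This gives (i) for log-concave laws, and hence for regular ones. For (ii), integrate the bound $P_2(|h|>t\|h\|_{P_1})\le\min(1,CMe^{-ct})$.

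For (iii) we use Theorem 1.1 of Guédon and Milman (2011). If $V\in\mathbb R^k$ is log-concave with mean zero and identity covariance, then

$$P\big(\big||V|-\sqrt k\big|\ge t\sqrt k\big)\le C\exp\{-c\sqrt k\min(t^3,t)\},\qquad t\ge0.$$

Consequently $\||V|^2-k\|_{L^j}\le C_jk^{5/6}$. This applies also to orthogonal projections of $V$, and every matrix between $0$ and $I$ is an average of projections. So $\|V^TBV-\operatorname{tr}B\|_{L^j}\le C_jk^{5/6}\|B\|$ for symmetric $B$.

Under the log-concave law comparable to $\nu$, we can write $z=M(1,V^T)^T$ with such a vector $V\in\mathbb R^d$ and $\|M\|\le C$. Hence $z^TBz$ is within $C_jp^{5/6}\|B\|$ of a constant in $L^j$. The same is then true under $\nu$, where the constant may be replaced by the mean $\operatorname{tr}B$. $\square$

**PROOF OF LEMMA 2.2.** The number $s$ exists because $nP(L_1>0)\ge N\to\infty$, and $\nu_J$ is regular.

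(i) Suppose that $\int h^2d\nu_J=1$, and put $Q=\sum L_i^2h(U_i)^2$. The sum $\sum\zeta(U_i)h(U_i)^2$ has mean $J$ and variance at most $CJ$. So $Q\ge sJ/2\ge s$ with probability at least $1-C/J$. By Lemma 2.1(i), the expected number of indices with $L_i^2>s$ and $|h(U_i)|\le J^{-2}$ is at most $C/J$. Thus, with probability at least $1-C/J$,

$$\max_i\max(s,L_i^2)\le J^4Q.$$

Since $E\sum B_i/\max(s,L_i^2)\le J\int\Phi\,d\nu_J$, Markov's inequality completes the proof of (i).

(ii) We first show that

$$nP(L_1\ge e^{-3\ell})\to\infty.\tag{2.16}$$

For $t\ge0$ let $F(t)=n\int1\{L\ge e^{-t}\}\varphi_0$, which is within a factor $A$ of $nP(L_1\ge e^{-t})$. By Prékopa's theorem, $\Psi(t)=e^{-t}F(t)/p$ is log-concave. The identities $nEL_1=p$ and $nEL_1^2=\kappa p$ give

$$c\le\int_0^\infty\Psi\,dt\le C,\qquad c\kappa\le\int_0^\infty e^{-t}\Psi\,dt\le C\kappa.$$

The range $t>2\ell$ contributes $O(\kappa^2)$ to the last integral. So $\Psi(t_1)\ge c\kappa$ for some $t_1\le2\ell$.

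Suppose that $F(3\ell)$ is bounded along a subsequence. Then $\Psi(3\ell)=O(\kappa^3)$ is less than $\Psi(t_1)/e$, and log-concavity gives $\int_{3\ell}^\infty\Psi\le3\ell\,\Psi(3\ell)\to0$. Since $F$ is nondecreasing, the Cauchy–Schwarz inequality yields

$$c\le\Big(\int_0^{3\ell}\Psi\Big)^2\le C\kappa\int_0^{3\ell}e^t\Psi\,dt\le C\kappa\ell F(3\ell)/p\to0.$$

This contradiction proves (2.16).

It follows that $s\ge e^{-6\ell}$ for large $n$. The density of $\nu_J$ with respect to $\nu^*$ is proportional to $1/\max(s,L^2)$, so each of these measures is at most $e^{6\ell}$ times the other. Now $\Phi$ is a sum of squares of affine functions. Lemma 2.1(ii), used in both directions, gives

$$\frac{\int\Phi\,d\nu_J}{\int(y^Ta)^2d\nu_J}\le C\ell^4\frac{\int\Phi\,d\nu^*}{\int(y^Ta)^2d\nu^*}=C\ell^4\frac{\operatorname{tr}(T\Xi)}{t_0}.$$

Apply (i) with $h=y^Ta$ and $J$ arbitrarily large. $\square$

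**PROOF OF LEMMA 2.3.** Given the sample, retain observation $i$ independently with probability $\beta_i=\min(1,2L_i/\kappa)$. Let $\Lambda'$ be defined as $\Lambda$ is, with the retention indicators in place of the $w_i$. As a function of the weights, $\Lambda$ is nonnegative, nondecreasing, homogeneous and concave. Since $w_i\ge\kappa\beta_i/2$, Jensen's inequality gives

$$\Lambda\ge(\kappa/2)E(\Lambda'\mid\mathbb X).$$

By Markov's inequality, it suffices to show that $P(\Lambda'<c/\kappa)$ decays faster than every power of $1/N$.

From $\min(1,t)\ge t-t^2/4$ we get $nE\beta_1\ge N$. Hence, given their number, the retained points are independent with a common law that is at most $2\nu$. Choose $\kappa_0<1$ with $\kappa\le\kappa_0$, and put $n_0=\lceil(1+\kappa_0)N/2\rceil$. Then $p\le\gamma_0n_0$, where $\gamma_0=2\kappa_0/(1+\kappa_0)<1$.

At least $n_0+2$ points are retained, except with probability $e^{-cN}$. We take a union bound over the subsets of size $n_0$ of the first $n_0+2$ of them. Let $\mathbf Z$ be the $n_0\times p$ matrix whose rows are the vectors $z^T$ for one such subset. It remains to bound its least singular value below by $c\sqrt{n_0}$.

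Because $|y|$ has bounded moments, $\|\mathbf Z\|_{\rm HS}^2\le3n_0p$ except with probability smaller than every power of $1/N$. On this event we use random rounding, as in Livshyts (2021). Let $0<t\le1/2$, and suppose that $|\mathbf Z\theta|\le t\sqrt{n_0}$ for a unit vector $\theta$. Round its coordinates independently and without bias to adjacent multiples of $t/\sqrt p$. The result $\theta'$ satisfies $|\theta'-\theta|\le t$, and the mean of $|\mathbf Z(\theta'-\theta)|^2$ over the rounding is at most $t^2n_0$. So some grid point with $1/2\le|\theta'|\le3/2$ has $|\mathbf Z\theta'|\le2t\sqrt{n_0}$.

There are at most $(C/t)^p$ such grid points. For each of them, Lemma 2.1(i) gives

$$P(|\mathbf Z\theta'|\le2t\sqrt{n_0})\le e^{4n_0}\Big\{2\int e^{-(z^T\theta')^2/t^2}d\nu\Big\}^{n_0}\le(Ct)^{n_0}.$$

For a small fixed $t$, the union bound $(C/t)^{\gamma_0n_0}(Ct)^{n_0}$ is at most $e^{-n_0}$. $\square$

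## 3. Interior points

We return to the setting of (1.2) and (1.3), with continuity assumptions stated uniformly in the dimension.

(A4) The kernel $K$ is a log-concave probability density with bounded support, invariant under permutations and sign changes of the coordinates. We have $f(x)>0$ and $v(x)>0$, and $f/f(x)\to1$ and $v/v(x)\to1$ uniformly on $\mathcal E$. The function $m$ is twice continuously differentiable on an open set containing $\mathcal E$. In operator norm, $\mathcal H_m(x)$ is bounded and $\mathcal H_m-\mathcal H_m(x)\to0$ uniformly on $\mathcal E$.

This implies (A1) and (A2). Put

$$K_\tau=L\Big/\int L,\qquad\hat N=p^2\Big/\sum_iL_i^2.$$

**THEOREM 3.1.** *Assume (A3) and (A4). Then*

$$E\{\hat m(x;H)-m(x)\mid\mathbb X\}=\tfrac12\mu_2(K_\tau)\operatorname{tr}\{H\mathcal H_m(x)\}+o_P\{\mu_2(K_\tau)\operatorname{tr}H\}\tag{3.1}$$

*and*

$$\operatorname{Var}\{\hat m(x;H)\mid\mathbb X\}=\frac{v(x)}{\hat N-d}\{1+o_P(1)\}.\tag{3.2}$$

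*Moreover $N\sim\lambda/R(K_\tau)$, and if $N=o(p^2)$ then $\hat N$ may be replaced by $N$.*

REMARK 4. Thus, when $N=o(p^2)$, one obtains the correct formulas from (1.2) and (1.3) by replacing $K$ with $K_\tau$ and subtracting $d$ from the effective sample size. The first change can only increase that sample size, by (2.4), so the two changes act in opposite directions.

**PROOF OF THEOREM 3.1.** Write $\mu_2=\mu_2(K_\tau)$. By (A4), $n\varphi=\lambda\{1+o(1)\}$ uniformly on $\{K>0\}$. Hence $N\sim\lambda/R(K_\tau)$, and $\nu$ has density $K_\tau\{1+o(1)\}$. So $\Sigma$ lies between $1-o(1)$ and $1+o(1)$ times $\operatorname{diag}(1,\mu_2I)$. It follows that $\int(g-1)^2d\nu=D^2-1\to0$. Writing $g(u)-1=g_0+g_1^Tu$, we obtain

$$g_0^2+\mu_2|g_1|^2\to0.\tag{3.3}$$

We need the same conclusion under $\nu^*$ and $\nu_J$. A log-concave probability density $h$ with the symmetries in (A4) satisfies

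$$c\le\mu_2(h)h(0)^{2/d}\le C$$

with absolute constants. This is the boundedness of the isotropic constant; see Bobkov and Nazarov (2003) for this symmetric case and Klartag and Lehec (2025) for the general one.

Let $\zeta$ be as in Lemma 2.2, with $J$ fixed. If $s\ge L(0)^2$, then $\int\zeta/\zeta(0)=\int L^2/L(0)^2\le\int L/L(0)$. Otherwise $\zeta(0)=1$ and $\int\zeta\sim J/\lambda$, while $\int L/L(0)\ge\int L\sim p/\lambda$. In both cases $\mu_2(\zeta/\int\zeta)\le C_J\mu_2$. The first calculation also applies to $L^2$.

By (3.3), $g-1\to0$ in $L^2(\nu_J)$ and in $L^2(\nu^*)$. The latter gives $\omega\sim\kappa/(1-\kappa)$. The former, with Lemma 2.2(i) and $h=1$, gives

$$\sum_iL_i^2\{g(U_i)-1\}^2=o_P\Big(\sum_iL_i^2\Big).$$

So (2.2) equals $v(x)\{1+o_P(1)\}/\{\hat N(1-\kappa)\}$.

If $N=o(p^2)$, then $\hat N/N\to1$ in probability by Chebyshev's inequality, and $N(1-\kappa)=N-p\sim N-d$. If $\kappa\to0$, then $E(p/\hat N)=\kappa\to0$. Every subsequence has a further subsequence of one of these two kinds. This proves (3.2) and the last assertion.

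For the bias, let $r_0$ be $\tilde m$ minus its linear Taylor polynomial at $0$. Uniformly on $\{K>0\}$,

$$r_0(u)=\tfrac12u^TH^{1/2}\mathcal H_m(x)H^{1/2}u+o(1)\,u^THu.$$

Lemma 2.1(i) and Minkowski's inequality give $\|r_0\|_{L^4(\nu)}\le C\mu_2\operatorname{tr}H$, and the same bound holds for $\tilde m-\Pi\tilde m=r_0-\Pi r_0$. Since $g\to1$ in $L^2(\nu)$,

$$\int g\tilde m\,d\nu-m(x)=\int gr_0\,d\nu=\tfrac12\mu_2\operatorname{tr}\{H\mathcal H_m(x)\}+o(\mu_2\operatorname{tr}H).$$

Now (3.1) follows from (2.3). $\square$

## 4. Further consequences

### 4.1. The range of the classical formulas

One might expect (1.3) to hold whenever the effective sample size $N_0$ is much larger than $d$. The next theorem shows that this suffices for the bias, and identifies what more is needed for the variance.

**THEOREM 4.1.** *Assume (A4) and $N_0/p\to\infty$. Then (1.2) holds. Let $W$ have density $K^2/R(K)$. Then (1.3) holds if and only if*

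$$\max(p,N_0^{1/2})\,K(W)/\lambda\to0\quad\text{in probability}.\tag{4.1}$$

REMARK 5. If $d$ and $K$ are fixed, (4.1) follows from $\lambda\to\infty$. For the kernels in (A4) we therefore recover Theorem 2.1 of Ruppert and Wand (1994), with $f$ merely continuous at $x$ and with no bound on the condition number of $H$.

REMARK 6. Spherical and product kernels behave very differently as $d\to\infty$. If $K(u)\propto(1-|u|^2)_+^j$ with $j$ fixed, then $1-|W|^2$ has the $\operatorname{Beta}(2j+1,d/2)$ law, and $K(W)/R(K)=O_P(1)$. So $N_0/d\to\infty$ is enough for (1.3).

Suppose instead that $K(u)=\prod_jk(u_j)$ for a fixed nonuniform $k$, and put

$$\Delta=R(k)^{-1}\int k^2\log\{k/R(k)\}>0.$$

By the central limit theorem for $\log K(W)$, condition (4.1) is equivalent to

$$(\log N_0-2\Delta d)/\sqrt d\to\infty.$$

For the product Epanechnikov kernel, $2\Delta=2\log5-47/15\approx0.0855$. With this kernel, (1.3) is false whenever $N_0/d\to\infty$ and $N_0$ is subexponential in $d$.

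**PROOF OF THEOREM 4.1.** Since $N_K\sim N_0$, Remark 2 shows that (A3) holds with $\kappa\to0$. For $t>0$,

$$t-t^2R(K)\le\int\frac{tK}{1+tK}\le t.$$

Taking $t$ to be a constant multiple of $p/\lambda$ shows that $\tau\sim p/\lambda$. Hence $\int KL\le\tau R(K)\to0$. Also $K-L/\tau=KL$, and by Lemma 2.1(i),

$$\int u_1^2KL\le C\mu_2(K)\Big(\int KL\Big)^{1/2}.\tag{4.2}$$

So $\mu_2(K_\tau)\sim\mu_2(K)$, and (1.2) follows from (3.1).

Put $A_i=N_0L_i^2/p^2$. By (3.2) and $\kappa\to0$, (1.3) is equivalent to $\sum A_i\to1$ in probability. We have $nEA_1=N_0/N\le1+o(1)$. We claim that $\sum A_i\to1$ if and only if

$$nEA_1\to1\quad\text{and}\quad nE(A_11\{A_1>\eta\})\to0\ \text{ for all }\eta>0.\tag{4.3}$$

Sufficiency follows by truncation and Chebyshev's inequality. For necessity, $(Ee^{-A_1})^n\to e^{-1}$ gives $nE(1-e^{-A_1})\to1$. Thus $nEA_1\to1$ and $nE(A_1-1+e^{-A_1})\to0$, which implies (4.3).

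Now $nEA_1\sim E\{1+\tau K(W)\}^{-2}$. So the first condition in (4.3) says that $pK(W)/\lambda\to0$ in probability. When it holds, $L(W)=\{1+o_P(1)\}pK(W)/\lambda$, and the second condition says that $N_0^{1/2}K(W)/\lambda\to0$ in probability. $\square$

### 4.2. The Gaussian kernel

Let $u_*$ be a point such that the ball of radius $|u_*|$ has volume $1/\lambda$. This radius is the typical distance from $0$ to the nearest $U_i$. We consider sequences with

$$d\to\infty,\qquad|u_*|^2/d\to\rho\in(0,\infty).\tag{4.4}$$

By Stirling's formula, the second condition is equivalent to $\lambda^{2/d}\to(2\pi e\rho)^{-1}$.

**THEOREM 4.2.** *Let $K$ be the $N(0,I)$ density truncated to $|u|^2\le Bd$ and renormalized, where $B>\max(1,\rho)$ is fixed. Assume (A4) and (4.4).*

(a) *If $\rho<1/2$, then (1.2) and (1.3) hold.*

(b) *If $1/2<\rho<1$, then (1.2) holds, and*

$$\frac{\lambda^2}{v(x)K(u_*)^2}\operatorname{Var}\{\hat m(x;H)\mid\mathbb X\}\to\sum_{j\ge1}\Gamma_j^{-2\rho}\quad\text{in distribution},$$

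*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit Poisson process on $(0,\infty)$. The limit is a positive stable law of index $1/(2\rho)$.*

(c) *If $\rho>1$, then*

$$E\{\hat m(x;H)-m(x)\mid\mathbb X\}=\tfrac12\rho\operatorname{tr}\{H\mathcal H_m(x)\}+o_P(\operatorname{tr}H),$$

$$\operatorname{Var}\{\hat m(x;H)\mid\mathbb X\}=\frac{(\rho-1)v(x)}d\{1+o_P(1)\}.$$

REMARK 7. Here $1/N_0=(e\rho/2)^{d/2+o(d)}$. In case (c), formula (1.3) predicts an exponentially large variance, whereas the true variance is of order $v(x)/d$. The transitions at $\rho=1/2$ and $\rho=1$ correspond to those found by Biroli and Mézard (2024) for kernel sums. Beyond the second transition such sums are dominated by a few observations. The local linear fit behaves differently: the heaviest observations have leverage near 1, and the intercept is averaged over a number of observations of order $d$. The cost is the factor $\rho$ in the bias.

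**PROOF OF THEOREM 4.2.** Put $E_i=|U_i|^2/2$ and $s_*=|u_*|^2/2$. On $[0,Bd/2]$ the mean measure of the points $E_i$ is $\{1+o(1)\}\,d\mathcal N(s)$, where $\mathcal N(s)=(s/s_*)^{d/2}$.

Suppose first that $\rho<1$. Let $U$ have density $K$, and let $t$ be a constant multiple of $p/\lambda$. Then $\log\{tK(U)\}=(d/2)\log\rho+o_P(d)\to-\infty$, so $\int tK/(1+tK)\sim t$. Hence $\tau$ exists, $\tau\sim p/\lambda$, $\int KL\to0$ and $\kappa\to0$. Thus (A3) holds, and (1.2) follows from (3.1) and (4.2).

If $\rho<1/2$, then $N_0$ grows exponentially. Since $|W|^2=d/2+o_P(d)$,

$$\log\{N_0^{1/2}K(W)/\lambda\}=(d/4)\log(2\rho)+o_P(d).$$

Part (a) now follows from Theorem 4.1.

Let $1/2<\rho<1$. For fixed $t$ we have $\mathcal N(s_*+t)\to e^{t/\rho}$. So the points $E_i-s_*$ converge to the Poisson process $\{\rho\log\Gamma_j\}$, and $\min E_i=s_*+O_P(1)$. Moreover,

$$\log\{\tau K(u_*)\}=-(d/2)(\rho-1-\log\rho)+o(d)\to-\infty.$$

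Thus $L_i=\{1+o_P(1)\}\tau K(U_i)$ uniformly in $i$. By (3.2), the normalized variance in (b) equals $\{1+o_P(1)\}\sum e^{-2(E_i-s_*)}$, the sum being over the window. The terms with $E_i-s_*>M$ have total mean at most $C\int_M^\infty e^{(\vartheta-2)t}dt$ for some $\vartheta<2$. This tends to zero as $M\to\infty$, which proves (b).

Finally let $\rho>1$. On its support, write $\tau K(u)=\exp(s_0-|u|^2/2)$. Consider any sequence $s_0\sim\rho'd/2$ with $1<\rho'<B$, and put $\vartheta=1/\rho'$. Substitute $s=s_0+t$ and use $1+t/s_0\le e^{t/s_0}$. Dominated convergence gives, for $j=1,2$,

$$nEL_1^j\sim\mathcal N(s_0)\int_{-\infty}^\infty\frac{\vartheta e^{\vartheta t}}{(1+e^t)^j}\,dt=\mathcal N(s_0)\,\vartheta\,\frac{\Gamma(\vartheta)\Gamma(j-\vartheta)}{\Gamma(j)}.$$

The factor $\mathcal N(s_0)$ is exponentially large if $\rho'>\rho$ and exponentially small if $\rho'<\rho$. By monotonicity, (2.1) therefore has a solution, and it satisfies $s_0\sim\rho d/2$.

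Taking the ratio of the cases $j=2$ and $j=1$ gives $\kappa\to1-1/\rho$. So (A3) holds, $N=O(p)$ and $N-d\sim d/(\rho-1)$. The same domination shows that $|u|^2/2-s_0$ has bounded mean under $K_\tau$, whence $\mu_2(K_\tau)\to\rho$. Part (c) follows from Theorem 3.1. $\square$

## References

BEN AROUS, G., BOGACHEV, L. V. and MOLCHANOV, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132** 579–612.

BICKEL, P. J. and LI, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54** 177–186.

BIROLI, G. and MÉZARD, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

BOBKOV, S. G. and NAZAROV, F. L. (2003). On convex bodies and log-concave probability measures with unconditional basis. *Lecture Notes in Math.* **1807** 53–69.

BRAZITIKOS, S., GIANNOPOULOS, A., VALETTAS, P. and VRITSIOU, B.-H. (2014). *Geometry of Isotropic Convex Bodies.* Amer. Math. Soc., Providence, RI.

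BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

CLEVELAND, W. and DEVLIN, S. (1988). Locally weighted regression: an approach to regression analysis by local fitting. *J. Amer. Statist. Assoc.* **83** 596–610.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci. U.S.A.* **110** 14557–14562.

EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

FAN, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87** 998–1004.

GUÉDON, O. and MILMAN, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* **21** 1043–1068.

KLARTAG, B. and LEHEC, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

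LAFFERTY, J. and WASSERMAN, L. (2008). Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.* **36** 28–63.

LIVSHYTS, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* **145** 257–306.

MASRY, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. *J. Time Ser. Anal.* **17** 571–599.

PAJOR, A. and PASTUR, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **195** 11–29.

PÉCHÉ, S. (2026). Limiting ESD for a weighted sample covariance matrix. arXiv:2610.40368.

RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

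ZAVATONE-VETH, J. A. and PEHLEVAN, C. (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.
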